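# Prime Moduli Are Asymptotically Optimal for Isolating a Target from $N^{o(1)}$ Others by Arithmetic Progressions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many arithmetic progressions are needed to isolate a point target from $k=N^{o(1)}$ other targets among $N$ positions. Chinese remainder constructions, such as the one Iwen and Tewfik use for search in clutter, rely on prime moduli and lose a factor of at least $\ln N$ against unstructured random sets. We show that composite moduli cannot improve on well-chosen primes. With $Q=k\ln N$, the optimal number of progressions for failure probability $\delta\le1/2$ per target has order $\min\{Q\ln(1/\delta),\,Q^2/(2\ln Q)\}$. This expression is asymptotically exact when $\delta=0$, and when $\delta\to0$ with $\ln(1/\delta)=o(Q/\ln Q)$. In particular, for $k=N^{o(1)}$ the Chinese Remainder Sieve is optimal among $k$-disjunct families of progressions, including its leading constant.

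The same formulas, with $Q=\frac12K\ln N$, govern the detection of a unit spike in a signal of $\ell_1$ norm at most $K$, where $K\to\infty$ and $K=N^{o(1)}$. This second result covers every adaptive strategy that measures sums over progressions, provided that it is charged at least the sum of the distinct moduli it uses.

## 1 Introduction

We study the cost of separating point targets with periodic test sets. A search for several targets with amplitudes of both signs must avoid cancellation. A standard remedy is to divide the search space so that each target lies alone in some piece. Residue classes are attractive pieces: they have short descriptions, they remain arithmetic progressions under bisection, and they arise from aliasing in Fourier sampling.

Iwen and Tewfik [1] use this approach in the presence of clutter, that is, noise whose variance is proportional to the size of the measured set. They partition $N$ positions modulo random primes and run a binary search in every residue class. Their measurement bound has one term due to clutter and another due to the number of classes. Later work studied the clutter term closely; see [2], [3] for algorithms and [4], [5] for lower bounds. Our subject is the other term. To isolate one of $k$ spikes with probability $1/2$, Lemma 3 of [1] uses at least order $k\ln N$ classes, although $O(k)$ unstructured random sets suffice.

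The same logarithm occurs in the Chinese Remainder Sieve of Eppstein, Goodrich and Hirschberg [6], in the CR-precis sketch [7], in sparse Fourier algorithms [8], and in fingerprinting [9]. Since primes are sparse among the integers, one might hope to reduce it by allowing composite moduli. Bailey, Iwen and Spencer [10] optimize over pairwise coprime moduli. Jin and Xu [11] avoid the logarithmic loss in an averaged sense when $N$ is less than quadratic in the sparsity, which is outside our range. For deterministic isolation by arbitrary progressions, the best earlier lower bound we know is the bound $\Omega(k^2\ln N/\ln k)$ valid for all set systems [12], [13].

We work in the discrete setting of [1]. Let $[N]=\{0,\dots,N-1\}$. A *comb* is a nonempty arithmetic progression in $[N]$, and its *modulus* is its common difference. A one-point comb has modulus $1$. For $f\in\mathbb R^{[N]}$, write $f(C)=\sum_{x\in C}f(x)$. We consider two problems.

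1. **Isolation.** A family of combs *isolates* $x$ from $Y$ if some member contains $x$ and no point of $Y$. Consider random families of at most $m$ combs which, for every fixed $x$ and $Y\not\ni x$ with $|Y|\le k$, fail to isolate $x$ from $Y$ with probability at most $\delta$. Let $m_{\rm iso}(N,k,\delta)$ be the least $m$ for which such a random family exists. For $\delta=0$ this is the least size of a $k$-disjunct family of combs.

2. **Detection.** A strategy chooses combs $C$ adaptively, possibly at random, observes $f(C)$, and finally declares a target present or absent. With error probability at most $\delta$ for each signal, it must declare "absent" for $f=0$ and "present" for every $f$ in
$$\mathcal F_K=\{f:\ \|f\|_\infty\ge1,\ \|f\|_1\le K\}.$$
The *cost* of a run is the larger of the number of measurements and the sum of the distinct moduli used. Let $m_{\rm det}(N,K,\delta)$ be the least worst-case cost.

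If a strategy visits every residue class of each modulus it uses, as Algorithm 2 of [1] does, its cost is simply its number of measurements.

Section 2 states our results on both problems. Section 3 develops the arithmetic construction behind the lower bounds. Section 4 applies it, supplies matching strategies, and treats Gaussian clutter. Section 5 describes what remains open.

## 2 Results and Discussion

All parameters may depend on $N$, and $N\to\infty$. Define
$$\Psi(Q,\delta)=\min\Big\{Q\ln\frac1\delta,\ \frac{Q^2}{2\ln Q}\Big\},$$
where $\ln(1/0)=\infty$. We say that $\delta$ is in the *sharp range* if either $\delta=0$, or $\delta\to0$ and $\ln(1/\delta)=o(Q/\ln Q)$.

**Theorem 1.** *Suppose that $1\le k=N^{o(1)}$ and $0\le\delta\le1/2$. Put $Q=k\ln N$. Then $m_{\rm iso}(N,k,\delta)=\Theta(\Psi(Q,\delta))$. In the sharp range,*
$$m_{\rm iso}(N,k,\delta)=(1+o(1))\,\Psi(Q,\delta).$$
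*The upper bounds use only complete partitions modulo primes.*

For comparison, $O(k\ln(1/\delta))$ random sets of density $1/(k+1)$ solve the isolation problem. Thus, as long as $\ln(1/\delta)\le Q/\ln Q$, the restriction to progressions costs a factor of order exactly $\ln N$.

Repeating Lemma 3 of [1] for $\lceil\log_2(1/\delta)\rceil$ independent primes uses
$$O\Big(Q\ln\frac1\delta\cdot\frac{\ln Q}{\ln k}\Big)$$
combs for $k\ge2$. In the same range of $\delta$, Theorem 1 shows that the last factor can be removed and that no further improvement in order is possible.

At $\delta=0$ we obtain
$$m_{\rm iso}(N,k,0)\sim\frac{k^2\ln^2N}{2\ln(k\ln N)},$$
which is the size of the sieve in [6]. Unrestricted $k$-disjunct families of size $O(k^2\ln N)$ exist (see [6]), so progressions are worse by an unbounded factor.

Theorem 1 leaves open whether a better decoder, or an adaptive choice of moduli, could do without isolation. The next theorem rules this out in our cost model when the target may sit on a faint background.

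**Theorem 2.** *Suppose that $K\to\infty$, $K=N^{o(1)}$ and $0\le\delta\le1/8$. Put $Q=\frac12K\ln N$. Then $m_{\rm det}(N,K,\delta)=\Theta(\Psi(Q,\delta))$. In the sharp range,*
$$m_{\rm det}(N,K,\delta)=(1+o(1))\,\Psi(Q,\delta).$$
*The upper bounds use non-adaptive partitions modulo primes. For any given $\beta=N^{-o(1)}$, the lower bounds hold already for signals in $\mathcal F_K$ with one entry equal to $1$ and all others at most $\beta$ in magnitude.*

**Corollary 1.** *Let $K$ and $Q$ be as in Theorem 2, and let $e^{-Q/\ln Q}\le\delta\le1/8$. Suppose that each measurement of a comb $C$ is corrupted by independent clutter with distribution $\mathcal N(0,\sigma^2|C|/N)$, where $\sigma$ is known. Then the least worst-case cost of detection is*
$$\Theta\big((\sigma^2+K\ln N)\ln(1/\delta)\big).$$

The idea of the lower bounds is as follows. A decoy at distance $n$ from the target defeats every modulus dividing $n$. Hence $k$ decoys can defeat essentially all primes up to $k\ln N$. Composite moduli are much more numerous, and multiplying them into the distances one at a time is too expensive. However, a distance divisible by two blocks of primes defeats every product of a prime from one block with a prime from the other. By choosing the blocks at a suitable scale for each integer, we defeat the composite moduli at negligible extra cost.

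## 3 Masking Arbitrary Moduli

Fix $\epsilon\in(0,1/100)$. Let $1\le\kappa=N^{o(1)}$; later $\kappa$ will be $k$ or $K/2$. Put
$$Q=\kappa\ln N,\qquad\lambda=\ln Q,\qquad M=Q^2,\qquad y=\epsilon\ln N.$$
Then $\lambda\to\infty$, $\lambda=o(y)$ and $Q/y=\kappa/\epsilon$. All statements are for sufficiently large $N$. Constants in $O(\cdot)$ are absolute, while rates in $o(\cdot)$ may depend on $\epsilon$.

The letter $p$ always denotes a prime. We write $v_p(d)$ for the exponent of $p$ in $d$, $\omega(d)$ for the number of distinct prime factors, $\phi$ for Euler's function, and $\theta(x)=\sum_{p\le x}\ln p$. We use the prime number theorem and the elementary bounds $\theta(x)\le2x$ and $d\le2\phi(d)^2$. The *length* of a set of primes is the sum of their logarithms.

Let $\chi_n(d)$ be $1$ if $d\mid n$ and $0$ otherwise. An *expansion* of a function on the positive integers is a representation as a finite sum $\sum c_n\chi_n$. Its *mass* is $\sum|c_n|$. Since $\chi_n\chi_{n'}=\chi_{\gcd(n,n')}$, mass is submultiplicative.

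### 3.1 Sorting the Integers into Types

For each integer $t\ge0$, put $h_t=y2^{-t}$. Partition the primes $p>y$ into *level $t$ blocks* according to the value of $\lceil\theta(p)/h_t\rceil$. Each block consists of consecutive primes, and each level refines the previous one. Let $b(B)$ be the least prime in a block $B$. At level $t$ we have
$$\operatorname{length}(B)\le h_t+\ln b(B),\qquad\#\{B:\ b(B)\le x\}\le3x/h_t.\tag{1}$$
The count is zero for $x\le y$, and otherwise it is at most $\theta(x)/h_t+1$.

Set $\bar v_p=\lfloor3\ln y/\ln p\rfloor$ for $p\le y$, and $\bar v_p=2$ for $p>y$. Define
$$W=\prod_{p\le y}p^{\bar v_p},\qquad s(d)=\prod_{p:\ v_p(d)>\bar v_p}p^{v_p(d)}.$$
The prime number theorem gives $\ln W\le4y$. Moreover,
$$\sum_p\sum_{v>\bar v_p}\frac1{\phi(p^v)}\le4\sum_{p\le y}y^{-3}+4\sum_{p>y}p^{-3}=O(y^{-2}).$$
Expanding an Euler product, we conclude that the possible values $s$ of $s(d)$ satisfy
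$$\sum_{s>1}\frac{4^{\omega(s)}}{\phi(s)}=O(y^{-2}).\tag{2}$$

Given $d$, consider the primes $p>y$ dividing $d/s(d)$. Let $t$ be the first level at which they meet at most $2^t$ blocks. Let $I$ be the set of blocks they meet at that level, and put $r=|I|$. The *type* of $d$ is the set of all integers with the same triple $(s,t,I)$.

If $t=0$ then $r\le1$. If $t\ge1$, minimality and refinement give $2^{t-1}<r\le2^t$. Thus $r$ determines $t$, and $2^t\le2r$ whenever $r\ge1$.

A type is *simple* if $s=1$ and $r\le1$, and *compound* otherwise. A compound type with $s=1$ and $r=2$ is a *pair type*. For a type $\Gamma$, define its *weight* $w(\Gamma)$ and a number $\mu(\Gamma)$ by
$$w(\Gamma)=\min_{d\in\Gamma}\phi(d)\ \ge\ \phi(s)\prod_{B\in I}(b(B)-1),\qquad\mu(\Gamma)=2^{\omega(s)+r}.\tag{3}$$
From now on we consider only types of weight at most $M$.

A *patch* is a nonempty set $P$ of positive integers, equipped with an expansion of its indicator, such that the following hold.

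* There is a multiple $n_P$ of $W$ with $\ln n_P\le10y$ such that the expansion uses only $\chi_n$ with $n\mid n_P$.
* Either $s(d)>1$ for all $d\in P$, or some level $0$ block contains a prime factor of every $d\in P$.

The mass of a patch is the mass of its expansion. It is at least $1$, and every member of $P$ divides $n_P$.

**Lemma 1.** *Every compound type $\Gamma$ is a patch of mass at most $\mu(\Gamma)$.*

*Proof:* By refinement, the blocks met at level $t$ determine those met at all earlier levels. Hence $d\in\Gamma$ if and only if all of the following hold:

* $v_p(d)=v_p(s)$ for each $p\mid s$;
* for each $B\in I$, the exponents $v_p(d)$ with $p\in B$ and $p\nmid s$ are at most $2$ and are not all zero;
* for every remaining prime, $v_p(d)\le\bar v_p$ if $p\le y$, and $v_p(d)=0$ if $p>y$.

These conditions concern disjoint sets of primes. The indicator of each condition in the first two groups is a difference of two indicators of upper bounds on exponents. Multiplying out gives $2^{\omega(s)+r}$ terms $\pm\chi_n$, with every $n$ dividing
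$$n_\Gamma=Ws\prod_{B\in I}\prod_{p\in B}p^2.$$
Choose $d\in\Gamma$ with $\phi(d)\le M$. Then $s\prod_{B\in I}b(B)\le d\le2M^2$. Equation 1 and $rh_t\le y$ give $\ln n_\Gamma\le6y+2\ln d\le7y$.

Finally, if $s=1$, any level $0$ block containing a member of $I$ meets the second requirement for a patch. □

The next lemma shows that compound types are scarce.

**Lemma 2.** *For a suitable absolute constant $C_0$, put*
$$a_1=C_0\lambda y^{-2},\qquad a_2=C_0(y^{-2}+\lambda^2y^{-3})=o(a_1).$$
*Consider either the pair types, with $a=a_1$, or the other compound types, with $a=a_2$. Then:*

*(i) the types of weight at most $X$ satisfy $\sum\mu(\Gamma)\le aX$;*

*(ii) any collection of total weight at most $S$ satisfies $\sum\mu(\Gamma)\le2\sqrt{aS}$.*

*Proof:* Fix $s$ and $r\ge1$, and count the types of weight at most $X$. List the blocks as $B_1,\dots,B_r$, and put $j_i=\lfloor\log_2(b(B_i)-1)\rfloor\ge1$. Given $j_i$, Equation 1 leaves at most $12r2^{j_i}/y$ choices for $B_i$.

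By Equation 3, the sum $j=\sum j_i$ satisfies $2^j\le X/\phi(s)$ and $j\le\log_2M\le3\lambda$. For each $j$ there are at most $j^{r-1}/(r-1)!$ tuples $(j_i)$. The number of types is therefore at most
$$\frac{2X}{\phi(s)}\Big(\frac{12r}y\Big)^r\frac{(3\lambda)^{r-1}}{(r-1)!}\le\frac{\rho_rX}{\phi(s)},\qquad\rho_r=\frac1\lambda\Big(\frac{200\lambda}y\Big)^r.$$
Here we used $r^r/(r-1)!\le re^r$ and $r\le2^r$. The final bound also holds for $r=0$, with $\rho_0=1$.

Since $\mu$ depends only on $s$ and $r$, we may apply this count with $\mu X$ in place of $X$. This gives
$$\sum_{\Gamma:\ w(\Gamma)\le X\mu(\Gamma)}\mu(\Gamma)\le X\sum_{s,r}\frac{4^{\omega(s)+r}\rho_r}{\phi(s)}\le aX.\tag{4}$$
Indeed, the term with $s=1$ and $r=2$ is $O(\lambda y^{-2})$. The terms with $s=1$ and $r\ge3$ sum to $O(\lambda^2y^{-3})$, because $\lambda=o(y)$. The terms with $s>1$ sum to $O(y^{-2})$ by Equation 2.

Part (i) follows because $\mu\ge1$. For part (ii), any type omitted from Equation 4 has $\mu(\Gamma)<w(\Gamma)/X$. The sum is thus at most $aX+S/X$, and we take $X=\sqrt{S/a}$. □

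### 3.2 Masks

Call $u$ *basic* if $u\in\{p,p^2\}$ for some $p>y$ and $\phi(u)\le M$. A *mask* is a pair $(T,\mathcal R)$, where $T$ is a set of basic numbers and $\mathcal R$ is a family of disjoint patches, such that
$$\sum_{u\in T}\ln u\le(1-20\epsilon)Q,\qquad\sum_{P\in\mathcal R}\operatorname{mass}(P)\le\epsilon\kappa.\tag{5}$$
The mask *captures* an integer $d$ in either of two cases:

* $d$ belongs to a patch in $\mathcal R$;
* $s(d)=1$, the prime factors of $d$ above $y$ lie in a single level $0$ block, and $p^{v_p(d)}\in T$ for each of them.

The second case includes all divisors of $W$. A mask captures a set of moduli if it captures every divisor of every member.

**Lemma 3.** *Every mask has the following properties.*

*(i) There are at most $\lceil\kappa\rceil$ positive integers $n_j\le N^{1-2\epsilon}$ such that each captured integer divides one of them.*

*(ii) If $\kappa\ge1/\epsilon$, there is an expansion $F=\sum_{n\le N^{1-2\epsilon}}c_n\chi_n$ of mass at most $2\kappa-1$ which equals $1$ on every captured integer.*

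*Proof:* For a level $0$ block $B$, let $n_B$ be the least common multiple of the members of $T$ whose prime lies in $B$. Equation 1 gives $\ln n_B\le4y$.

Put $g=\lceil(1-4\epsilon)\kappa\rceil$. Start with $g$ products equal to $1$, and multiply each $n_B$ in turn into the currently smallest one. This produces pairwise coprime integers $G_1,\dots,G_g$ with
$$\ln G_j\le\frac{(1-20\epsilon)Q}g+4y\le(1-12\epsilon)\ln N.$$
Every integer captured in the second way divides some $WG_j$.

For (i), there are at most $\epsilon\kappa\le g$ patches, so we can assign them distinct indices. Put $n_j=G_jn_P$ if $P$ has index $j$, and $n_j=G_jW$ for unused indices. These integers are at most $N^{1-2\epsilon}$, and each captured integer divides one of them.

For (ii), coprimality shows that
$$F_0=\sum_{j=1}^g\chi_{WG_j}-(g-1)\chi_W$$
is the indicator of the integers dividing some $WG_j$. The patches are disjoint, so
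$$F=F_0+\sum_{P\in\mathcal R}\mathbb I_P\,(1-F_0)$$
equals $1$ on every captured integer.

If $s(d)>1$ throughout $P$, then $F_0$ vanishes on $P$. Otherwise all members of $P$ have a prime factor in one level $0$ block. At most one $G_j$ has a prime factor in that block, so on $P$ the function $F_0$ equals either zero or a single $\chi_{WG_j}$. In both cases $\mathbb I_P(1-F_0)$ has an expansion, over divisors of $n_P$, of at most twice the mass of $P$. The total mass is at most
$$2g-1+2\epsilon\kappa\le2\kappa+1-6\epsilon\kappa\le2\kappa-1.\qquad\square$$

As an illustration, take all basic numbers up to $(1-21\epsilon)Q$ and all compound types of weight at most $Q$. They form a mask, by the prime number theorem and because $a_1Q=o(\kappa)$. Hence, for $k=N^{o(1)}$, there are $k$ integers below $N$ whose divisors include *every* positive integer up to $(1-o(1))k\ln N$. The primes alone show that this range is asymptotically the largest possible.

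### 3.3 Masking an Unknown Set of Moduli

For a finite set $\mathcal M$ of moduli, let $S(\mathcal M)$ be their sum and let $D$ be the set of all their divisors. Since $\sum_{d\mid q}\phi(d)=q$, we have
$$\sum_{d\in D}\phi(d)\le S(\mathcal M).\tag{6}$$
As $X\to\infty$, it follows that
$$\sum_{u\in D,\ u\text{ basic}}\ln u\le\frac{\ln X}X\,S(\mathcal M)+\Big(\frac12+o(1)\Big)X.\tag{7}$$
To see this, sum the positive part of $\ln u-\phi(u)\ln X/X$ over all basic $u$. It vanishes for $u>2X$, and otherwise it is at most $1+(1-\phi(u)/X)_+\ln X$. By the prime number theorem, the primes contribute at most $(\frac12+o(1))X$. Their squares contribute $O(\sqrt X\ln X)$.

**Lemma 4.** *Put $Q'=(1-22\epsilon)Q$. There are a constant $\tau=\tau(\epsilon)\in(0,1)$ and a random mask which captures each fixed $\mathcal M$ with $S(\mathcal M)\le\tau Q^2/\lambda$ with probability at least*
$$(1-\epsilon)\exp\big(-S(\mathcal M)/Q'\big).$$

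*Proof:* Independently select each basic $u$ with probability $e^{-\phi(u)/Q'}$ and each compound type $\Gamma$ with probability $e^{-w(\Gamma)/Q'}$. If the selection violates Equation 5, replace it by the empty mask.

The sum of $\ln u$ over the selected numbers has mean at most $(1+o(1))Q'$, by the prime number theorem. Its variance is $O(\lambda Q)=o(Q^2)$, since each $\ln u\le3\lambda$. By Lemma 2(i), the expected mass of the selected types is at most
$$\int_0^\infty(a_1+a_2)X\,e^{-X/Q'}\,\frac{dX}{Q'}=(a_1+a_2)Q'=o(\kappa).$$
Thus, with probability $1-o(1)$, the two sums in Equation 5 are at most $(1-21\epsilon)Q$ and $\epsilon\kappa/2$.

Now fix $\mathcal M$. Let $J$ consist of the basic numbers in $D$ and the compound types meeting $D$. Since $D$ is closed under taking divisors, any mask containing $J$ captures $\mathcal M$.

Basic numbers have simple types, so the members of $J$ can be represented by distinct elements of $D$. Equation 6 then shows that all of $J$ is selected with probability at least $\exp(-S(\mathcal M)/Q')$.

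Equation 7 with $X=\epsilon Q$, and Lemma 2(ii), bound the contributions of $J$ to the two sums in Equation 5 by
$$\frac{\tau Q}\epsilon+\Big(\frac12+o(1)\Big)\epsilon Q\qquad\text{and}\qquad O\Big(\frac{\sqrt\tau\,\kappa}\epsilon\Big).$$
For small enough $\tau$, these are at most $\epsilon Q$ and $\epsilon\kappa/2$. Conditioned on containing $J$, the selection is distributed as the union of $J$ and an unconditioned selection. It therefore satisfies Equation 5 with conditional probability at least $1-\epsilon$. □

### 3.4 Masking a Known Set of Moduli

To reach the exact constant at $\delta=0$, we must treat the pair types more economically. We do so by merging those with a common lower block and keeping only the upper primes that actually occur.

**Lemma 5.** *If $S(\mathcal M)\le(1-42\epsilon)Q^2/(2\lambda)$, then some mask captures $\mathcal M$.*

*Proof:* Let $T$ consist of the basic numbers in $D$. Equation 7 with $X=Q$ gives the first inequality in Equation 5. It remains to cover the members of $D$ of compound type by disjoint patches of total mass $o(\kappa)$.

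Put $A=\sqrt{y/\lambda}$, so that $A\to\infty$ and $A\le Q$. Let $E$ be the set of $d\in D$ of pair type with $\phi(d)>AQ$. For these integers $\ln d\le3\ln\phi(d)$. Since $(\ln x)/x$ decreases for $x\ge e$, Equation 6 gives
$$\sum_{d\in E}\ln d\le3S(\mathcal M)\frac{\ln(AQ)}{AQ}\le\frac{3Q}A.\tag{8}$$

Each $d\in E$ has prime factors in exactly two level $1$ blocks, a lower block $B$ and an upper block $B'$. Both have length at most $y$. Let $U(B,B')$ be the set of primes in $B'$ that divide some member of $E$ with this pair of blocks.

For each $B$, group the nonempty sets $U(B,B')$, without splitting them, into unions $V$ of length at most $2y$. Greedy grouping ensures that all but at most one of these unions have length at least $y$. For each union define a *star*
$$P(B,V)=\Big\{d:\ d\ \Big|\ W\!\!\prod_{p\in B\cup V}\!\!p^2,\ \text{ and $d$ has prime factors in both $B$ and $V$}\Big\}.$$
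By inclusion–exclusion, each star is a patch of mass at most $4$. The stars cover $E$.

Every lower block satisfies $(b(B)-1)^2\le S(\mathcal M)$, so $b(B)\le2Q/\sqrt\lambda$. By Equations 1 and 8, the number of stars is at most
$$\frac{12Q}{y\sqrt\lambda}+\frac{3Q}{Ay}=o(\kappa).$$

For $d\in P(B,V)$, the lowest level $1$ block containing a prime factor of $d$ is $B$, and the next lowest determines $V$. Hence the stars are disjoint. For the same reason, a compound type with $s=1$ meets at most one star. A type with $s>1$ meets none.

Finally, take every compound type $\Gamma$ meeting $D\setminus E$, and remove from it the star it meets, if any. Each nonempty remainder is a patch of mass at most $5\mu(\Gamma)$. Apply Lemma 2(i) to the pair types, which have weight at most $AQ$, and Lemma 2(ii) to the others. The remainders have total mass at most
$$5a_1AQ+10\sqrt{a_2Q^2/\lambda}=o(\kappa).$$
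The stars and remainders together form the required family $\mathcal R$. □

## 4 Spike Isolation and Detection

We keep the notation of Section 3. We first choose primes for the upper bounds, and then convert masks into difficult signals.

### 4.1 Choosing the Primes

**Lemma 6.** *Let $0\le\delta\le1/2$. There is a random set $\mathcal M$ of primes such that $\mathbb P[\mathcal M\subseteq Z]\le\delta$ for every set $Z$ of primes of length at most $Q$. Its sum is always $O(\Psi(Q,\delta))$, and in the sharp range it is always at most $(1+o(1))\Psi(Q,\delta)$.*

*Proof:* As in [6], the shortest initial segment of the primes with length greater than $Q$ never fails. Its sum is $(1+o(1))Q^2/(2\lambda)$.

For $\delta>0$ there is a second construction. Give the prime $p$ probability $e^{-p/Q}(\ln p)/z$, where $z$ is the normalizing constant. The prime number theorem shows that $z\sim Q$, and that this distribution has mean $(1+o(1))Q$ and variance $O(Q^2)$.

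Draw $p_1,\dots,p_t$ independently, and condition on $|\sum p_i-tQ|\le\epsilon tQ$. By Chebyshev's inequality, this event has probability at least $1/2$ once $t\ge t_0(\epsilon)$. After conditioning, each tuple has probability at most $2e^{-(1-\epsilon)t}\prod_i((\ln p_i)/z)$. Summing over $Z^t$, and increasing $t_0$ if necessary, bounds the failure probability by
$$2e^{-(1-\epsilon)t}(Q/z)^t\le e^{-(1-2\epsilon)t}.$$
Take $t=\max\{t_0,\lceil\ln(1/\delta)/(1-2\epsilon)\rceil\}$. The sum of the primes is at most $(1+\epsilon)tQ$.

Use whichever construction has the smaller bound. A fixed $\epsilon$ gives the order of magnitude, and arbitrarily small $\epsilon$ gives the sharp statement. □

### 4.2 Bounding the Required Combs

Put $H=\lfloor N^{1-\epsilon}\rfloor$. A position $x$ is *regular* for a family of combs if $x+H<N$ and no comb in the family has its first or last point in $[x,x+H]$. Any comb of the family meeting this window then intersects it in a whole residue class. For a family of at most $M$ combs, at most $(2M+1)(H+1)=o(N)$ positions are irregular.

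*Proof of Theorem 1:* Take $\kappa=k$. The partition modulo $p$ fails to isolate $x$ from $Y$ only if $p$ divides $\prod_{x'\in Y}|x-x'|$. These primes have length at most $Q$, so Lemma 6 gives the upper bounds.

For the lower bounds, consider a family $\mathcal C$ of at most $m\le M$ combs. Let $\mathcal M_x$ be the set of moduli of its members containing $x$, and let $q_C$ be the modulus of $C$. The last point of a comb is irregular, so
$$\sum_{x\text{ regular}}S(\mathcal M_x)\le\sum_{C\in\mathcal C}q_C(|C|-1)\le mN.\tag{9}$$
Given $x$ and a mask, put $Y=\{x+n_j\}_j\cap[N]$, with the $n_j$ from Lemma 3(i). If $x$ is regular and the mask captures $\mathcal M_x$, then every comb containing $x$ meets $Y$, and isolation fails.

Suppose that a random family achieves failure probability $\delta$ with $m\le\epsilon\tau Q^2/\lambda$. Independently choose a uniform $x\in[N]$ and the mask of Lemma 4. Let $\mathcal G$ be the event that $x$ is regular and $S(\mathcal M_x)\le m/\epsilon$. Equation 9 gives
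$$\mathbb P[\mathcal G]\ge1-2\epsilon,\qquad\mathbb E[S(\mathcal M_x)\mid\mathcal G]\le\frac m{1-2\epsilon}.$$
The pair $(x,Y)$ is independent of $\mathcal C$. Lemma 4 and Jensen's inequality therefore yield
$$\delta\ge(1-\epsilon)\,\mathbb E\big[\mathbb I_{\mathcal G}\,e^{-S(\mathcal M_x)/Q'}\big]\ge(1-3\epsilon)\exp\Big(-\frac m{(1-24\epsilon)Q}\Big).$$
Consequently,
$$m_{\rm iso}(N,k,\delta)\ge\min\Big\{\frac{\epsilon\tau Q^2}\lambda,\ (1-24\epsilon)Q\ln\frac{1-3\epsilon}\delta\Big\}.$$
A fixed $\epsilon$ gives $\Omega(\Psi)$. When $\delta\to0$ and $\ln(1/\delta)=o(Q/\lambda)$, the second term is the smaller one, and arbitrarily small $\epsilon$ gives the sharp bound.

For $\delta=0$, suppose that $m\le(1-43\epsilon)Q^2/(2\lambda)$. By Equation 9, every family of at most $m$ combs has a regular $x$ with $S(\mathcal M_x)\le(1+o(1))m$. Lemma 5 supplies a mask capturing $\mathcal M_x$, so the family is not $k$-disjunct. Since $\epsilon$ is arbitrary, the proof is complete. □

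### 4.3 Hiding a Spike from an Adaptive Strategy

We now replace the decoys by a faint background that cancels the spike exactly. We need a distribution that is uniform for many moduli at once.

**Lemma 7.** *For every integer $H_0\ge M^4$, there is a probability distribution $\nu$ on $\{1,\dots,H_0\}$ with $\max\nu\le2/H_0$ which is exactly uniform modulo every $q\le M$.*

*Proof:* See Appendix A. □

*Proof of Theorem 2:* Take $\kappa=K/2$. For the upper bounds, measure all classes modulo the primes of Lemma 6, and declare "present" if any sum is nonzero.

Let $f\in\mathcal F_K$, and assume by symmetry that $f(x)\ge1$. Let $Z$ be the set of primes for which all class sums of $f$ vanish. If $Z$ is nonempty, then $f([N])=0$, so the negative part $f^-$ has total mass at most $K/2$. For each $p\in Z$, the class of $x$ contains negative mass at least $1$. Hence
$$\sum_{p\in Z}\ln p\le\sum_{x'\ne x}f^-(x')\ln|x-x'|\le Q,$$
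and Lemma 6 applies.

For the lower bounds, take a mask and the expansion $F=\sum c_n\chi_n$ from Lemma 3(ii). Apply Lemma 7 with $H_0=\lfloor N^\epsilon\rfloor$, and let $\nu_n$ be the image of $\nu$ under multiplication by $n$. Define
$$v=\mathbb I_{\{0\}}-\sum_nc_n\nu_n.$$
This signal is supported on $[0,H]$, and it satisfies $v(0)=1$ and $\|v\|_1\le K$. Its other entries have magnitude at most $2K/H_0\le\beta$.

For a reduced fraction $a/d$ with $d\le M$, the uniformity of $\nu$ gives $\sum_j\nu_n(j)e^{2\pi iaj/d}=\chi_n(d)$. Therefore
$$\sum_jv(j)e^{2\pi iaj/d}=1-F(d).$$
If the mask captures every divisor of $q\le M$, all Fourier coefficients of $v$ modulo $q$ vanish. Every residue class modulo $q$ then has sum zero.

Consider a strategy of cost $m\le M$. Run it on the zero signal, and let $\mathcal C$ and $\mathcal M$ be the combs and moduli it uses. If $x$ is regular for $\mathcal C$ and the mask captures $\mathcal M$, then the translate $f=v(\cdot-x)$ has sum zero on every comb in $\mathcal C$. By induction on the measurements, the run on $f$ with the same random choices is identical to the run on zero.

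Suppose first that $m\le\tau Q^2/\lambda$. Independently choose the mask of Lemma 4 and a uniform position $x<N-H$. The run on zero declares "absent" with probability at least $1-\delta$. Given that run, $x$ is regular with probability $1-o(1)$. Averaging the probability of missing $f$ gives
$$\delta\ge(1-\delta)(1-2\epsilon)e^{-m/Q'}.$$
Thus
$$m_{\rm det}(N,K,\delta)\ge\min\Big\{\frac{\tau Q^2}\lambda,\ Q'\ln\frac{(1-\delta)(1-2\epsilon)}\delta\Big\}.$$
As before, this proves the order of magnitude and the sharp bound for positive $\delta$.

Finally, let $\delta=0$ and $m\le(1-42\epsilon)Q^2/(2\lambda)$. There are finitely many families of combs, so some family occurs with positive probability on the zero signal, together with the answer "absent". Choose a regular position for it and a mask from Lemma 5. The resulting signal is missed with positive probability, a contradiction. □

### 4.4 Discussion

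Theorem 2 also determines the optimal size of a deterministic sketch of the CR-precis kind [7], with arbitrary moduli and an arbitrary decoder.

**Corollary 2.** *Let $\gamma\to0$ with $1/\gamma=N^{o(1)}$, and put $Q=(\ln N)/(2\gamma)$. Consider sketches that store all residue class sums for a fixed set $\mathcal M$ of moduli, and from which every entry of every $f\in\mathbb R^{[N]}$ can be estimated to within $\gamma\|f\|_1$. The least possible size $S(\mathcal M)$ is $(1+o(1))Q^2/(2\ln Q)$.*

*Proof:* The decoder must return zero when all sums vanish. Hence no member of $\mathcal F_K$ with $K=1/\gamma-1$ has all its sums zero. Theorem 2 with $\delta=0$ gives the lower bound.

For the upper bound, take the least $X$ with $\theta(X)\ge Q+\frac12\ln N$, so that $X\sim Q$. Use the primes up to $X$, and estimate $f(x)$ by
$$\frac{\sum_{p\le X}(\ln p)\,f\big((x+p\mathbb Z)\cap[N]\big)-\frac12(\ln N)\,f([N])}{\theta(X)-\frac12\ln N}.$$
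The coefficient of $f(x)$ is $1$. Every other coefficient has magnitude at most $(\ln N)/(2Q)=\gamma$. □

### 4.5 A Special Case: Gaussian Clutter

The clutter term is handled by known methods. The lower bound is the change of measure argument of [4], [5], and the upper bound uses sequential tests in the spirit of [14].

*Proof of Corollary 1:* A noiseless strategy can simulate clutter, so Theorem 2 gives the lower bound $\Omega(Q\ln(1/\delta))$.

Now suppose that $\sigma>0$, and consider a strategy of cost $m$ that measures $C_1,C_2,\dots$. The Kullback–Leibler divergence of its transcript under $f=0$ from its transcript under $f=\mathbb I_{\{x\}}$ is
$$\mathbb E_0\sum_i\frac{N\,\mathbb I_{C_i}(x)}{2\sigma^2|C_i|}.$$
Its average over $x$ is at most $m/(2\sigma^2)$. By the Bretagnolle–Huber inequality (see [15]), the two error probabilities of any test between distributions with divergence $\Delta$ sum to at least $\frac12e^{-\Delta}$. Hence $m\ge2\sigma^2\ln(1/(4\delta))$, which completes the lower bound.

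For the upper bound, put $X=20Q$ and $t=\lceil2\ln(1/\delta)\rceil$. Draw $t$ independent uniform primes from $(X,2X]$. List all their residue classes, with repetitions, to obtain $n\in[Xt,2Xt]$ combs.

A *trial* on a comb averages $1+\lfloor320\sigma^2/X\rfloor$ fresh measurements. It is *positive* if the average has magnitude at least $1/4$, and *negative* otherwise. Since $|C|/N\le2/X$, the average has variance at most $1/160$. By Chebyshev's inequality, a trial is positive with probability at most $1/10$ if $f(C)=0$, and at least $9/10$ if $|f(C)|\ge1/2$.

Process the list in order. Repeat trials on a comb until its negative trials outnumber its positive ones, and then move on. Declare "absent" if the list is exhausted within $3n$ trials. Otherwise stop and declare "present". The cost is $O((Q+\sigma^2)t)$.

For $f=0$, an error requires more than $n$ positive results in $3n$ trials. By Hoeffding's inequality this has probability at most $e^{-n/4}\le\delta$.

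Let $f\in\mathcal F_K$ with $|f(x)|\ge1$. Consider the primes for which the other entries in the class of $x$ have total magnitude above $1/2$. They have length at most $2K\ln N=4Q$. Thus, with probability at least $1/2$, a drawn prime gives $|f(C)|\ge1/2$ for the class $C$ of $x$. By the gambler's ruin formula, the procedure would ever leave such a comb with probability at most $1/9$. The probability of exhausting the list is therefore at most $(5/9)^t\le\delta$. □

## 5 Conclusion

For $k=N^{o(1)}$, the logarithmic overhead in the modular isolation step of [1] is a property of arithmetic progressions themselves. Well-chosen primes attain the optimal order for every $\delta\le1/2$, and the optimal constant in the sharp range. For detection over a faint background, adaptivity and arbitrary decoding do not help, as long as each modulus is paid for in full.

Three questions remain open here. Theorem 1 concerns the failure probability of one given target, so it does not decide whether the union bound factor $\ln k$ is needed on top of $k\ln N$ to isolate all targets at once. The signals in Theorem 2 are not exactly sparse, so it does not limit methods that exploit exact sparsity by subtracting spikes already found. Finally, Theorem 2 does not bound the number of measurements of a strategy that examines only a few classes of each modulus.

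## A Proof of Lemma 7

We correct the uniform distribution using the near orthogonality of Farey frequencies, familiar from the large sieve. Let $\mathcal A$ be the set of fractions in $[0,1)$ with denominator at most $M$. It has at most $M^2$ members, and they are at least $M^{-2}$ apart modulo $1$. Define
$$G_{\alpha,\alpha'}=\frac1{H_0}\sum_{h=1}^{H_0}e^{2\pi i(\alpha-\alpha')h},\qquad\alpha,\alpha'\in\mathcal A.$$
The diagonal entries equal $1$. Summing the geometric series bounds every other entry by $M^2/(2H_0)$ in magnitude. Hence $G$ differs from the identity by at most $M^4/(2H_0)\le1/2$ in the $\ell_1$ operator norm.

Let $u_0$ be the coordinate vector at $\alpha=0$. The Neumann series gives a solution of $Gc=u_0$ with $\|c-u_0\|_1\le1$. Put
$$\nu(h)=\frac1{H_0}\operatorname{Re}\sum_{\alpha\in\mathcal A}c_\alpha e^{-2\pi i\alpha h},\qquad1\le h\le H_0.$$
Then $0\le\nu(h)\le2/H_0$.

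Before the real part is taken, the Fourier coefficient at $\alpha\in\mathcal A$ is $(Gc)_\alpha$, which is $1$ for $\alpha=0$ and $0$ otherwise. Since $\mathcal A$ is closed under negation modulo $1$, taking the real part preserves these values. Thus $\nu$ has total mass $1$, and all its nontrivial Fourier coefficients modulo each $q\le M$ vanish. It is therefore uniform modulo every such $q$. □
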